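# One Chain for Core Satisfaction in Theme Aspect Argumentation Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formal verdict of fallacy tells us more when we know whether any interpretation could have avoided it. The main theorem of Arisaka, Nakai, Kawamoto and Ito on theme aspect argumentation models addresses this question. It asserts that a typed argumentation graph has an interpretation satisfying eight core constraints exactly when it satisfies four graphic constraints. We show that both directions are false as printed. We then give the exact criterion, for the same graphs and the same core constraints, with a short proof. The proof interprets all $n$ statements on one chain of subsets of an $(n+1)$-element set, whatever the number of themes. It also recovers the four-constraint equivalence, provided theme relevance is required of every theme on an edge and interpretations must agree with the typing and resolve pointers. Finally, for interpretations given by circuits over a finite free Boolean algebra, we prove that checking the core constraints together with any of the further semantic constraints is $\mathsf{\Pi}_2$-complete.

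## 1. Introduction

A speaker may present a remark as an objection although it only repeats its target, or belongs to another discussion. The theme aspect argumentation model of Arisaka et al. (2022) makes such faults precise. A typed graph records the rhetoric, an interpretation in a Boolean algebra records the meaning, and a fallacy is a violated constraint.

### 1.1 The big picture

Some violations are due to the chosen interpretation. Others are forced by the graph. The central result of Arisaka et al., their Theorem 3, is meant to separate the two:

> **(★)** A typed argumentation graph has an interpretation satisfying the **Core** constraints iff it satisfies the graphic constraints **tr**, **nsa**, **nnp** and **kos**.

### 1.2 The research problem: an exact criterion with a simple proof

The argument given for (★) builds a separate Boolean algebra for each theme, places a tower of subalgebras in each, and combines them. A lemma on atoms and join-irreducibles is then needed to keep inequalities strict. For $m$ themes and $k$ ordinary statements, the resulting algebra has $2^{m(k+km+m)}$ atoms.

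There is also a problem with the statement. **Both directions of (★) have counterexamples, so we do not prove it as printed.** The task is to determine exactly which graphs have a **Core** interpretation, without restricting the graphs or altering **Core**.

### 1.3 A solution to the research problem: one chain for all themes

**Core** asks that attacks join *different* aspects and that supports join *comparable* ones. Distinct members of a chain meet both demands. Moreover, no core constraint asks that different themes have different aspects. One chain can therefore serve all themes, and nothing has to be combined. A set of themes merely switches a statement on or off.

### 1.4 Contributions and the structure of the paper

- We refute each direction of (★), using graphs of two and three statements. (Section 4, Examples 1 and 2)
- We characterise the graphs that have a **Core** interpretation, with no added hypothesis. The algebra used has $n+1$ atoms, which is optimal in the worst case. (Section 4, Theorem 1)
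- We obtain an equivalence in the shape of (★), with **tr** strengthened and the interpretation required to be *faithful*. (Section 4, Theorem 2)
- We reprove the $\mathsf{\Pi}_2$-completeness results of Arisaka et al., taking interpretations to be given by circuits. The proof also covers the full list of semantic constraints, for which their upper bound was $\mathsf{\Pi}_3$. (Sections 5 and 6, Theorem 3)

Theorems 1 and 2 follow from a single elementary lemma and are independent of Sections 5 and 6. No result of Arisaka et al. is used. Proofs longer than a few lines are in *Appendix: proofs*.

## 2. Related Work

### 2.1 Graphs with logical content

Abstract argumentation (Dung, 1995) leaves the content of nodes unspecified. Corsi and Fermüller (2018) attach claims to nodes and study principles linking attacks to the logical form of the claims. Hunter (2023) studies constraints on instantiating bipolar graphs with deductive arguments. Graphic and semantic constraints are also distinguished in block argumentation (Arisaka et al., 2019). These works concern other constraints than the theme-indexed ones considered here.

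### 2.2 Theme aspect argumentation models

The closest work is Arisaka et al. (2022), to whom the model and its original constraints are due. We know of no other proof or correction of (★).

We keep one idea from their construction: statements receive final segments of a chain, with ordinary statements placed before pointers. We replace their independent algebras by one shared chain, which removes the towers and the combination lemma. For necessity, they exhibit particular graphs that violate **tr**, **nnp** or **kos** and have no interpretation. We derive conditions that hold in every interpretation.

In Section 6, two further ideas are theirs: guessing a pair of theme sets, and reading a theme set as a truth assignment. Their labelled-DAG analysis and subset tests are replaced by a reachability test and one set intersection.

## 3. Theme Aspect Argumentation Model

We write $\mathfrak p(X)$ for the power set of $X$. Fix an at most countable set $\mathbf{Themes}$.

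**Definition 1 (Typed argumentation graph).** A *typed argumentation graph* $(G,\Pi)$ is a finite directed graph whose nodes, called *statements*, are of three kinds:

- *ordinary statements* $a$;
- *pointers* $t.a$, where $t$ is a theme and $a$ is an ordinary statement of $G$;
- *summary pointers* $t.\mathcal C$, where $t$ is a theme.

Each statement $s$ is typed with a non-empty set $\Pi(s)$ of themes. Each edge $(s',s)$ is typed with *attack*, *support* or both, and with a non-empty set of themes $\Theta(s',s)\subseteq\Pi(s')\cup\Pi(s)$. ♠

**Definition 2 (Model).** A *model* of $(G,\Pi)$ consists of a complete Boolean algebra $D$ of *aspects* and an interpretation $\mathcal I$. For each $T\subseteq\mathbf{Themes}$, the interpretation gives a set $\mathcal I(T,\omega)\subseteq D$, and a set $\mathcal I(T,s)\subseteq D$ for each statement $s$. When $\mathcal I(T,s)\neq\emptyset$, its meet is the *effective aspect* of $s$ for $T$. ♠

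The next notation lets us treat the three kinds of statement together.

**Definition 3 (Range, base and scope).** The *range* $\Lambda(s)$, the *base* $s^\circ$ and the *scope* $\sigma(s)=\Lambda(s)\cap\Lambda(s^\circ)$ are as follows.

| $s$ | $\Lambda(s)$ | $s^\circ$ | $\sigma(s)$ |
|---|---|---|---|
| $a$ | $\Pi(a)$ | $a$ | $\Pi(a)$ |
| $t.a$ | $\Pi(t.a)\cup\{t\}$ | $a$ | $(\Pi(t.a)\cup\{t\})\cap\Pi(a)$ |
| $t.\mathcal C$ | $\Pi(t.\mathcal C)\cup\{t\}$ | $t.\mathcal C$ | $\Pi(t.\mathcal C)\cup\{t\}$ |

In every case $(s^\circ)^\circ=s^\circ$. ♠

## 4. Core Constraints and Their Satisfaction

**Definition 4 (Core constraints).** A **Core** *model* is a model satisfying the following for all statements $s$ and all theme sets $T\subseteq T'$.

- **aass**: if $(s',s)$ is an edge and $\emptyset\ne T\subseteq\Theta(s',s)$, then $\mathcal I(T,s')$ and $\mathcal I(T,s)$ are non-empty. Their meets are different if the edge is an attack, and comparable if it is a support.
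- **i**: $\mathcal I(T,s)\subseteq\mathcal I(T,\omega)$.
- **vi**: $\mathcal I(\emptyset,s)=\emptyset$.
- **bat**: $\mathcal I(T,\omega)$ is empty or a complete Boolean subalgebra of $D$.
- **pr**: $\mathcal I(T,s)\subseteq\mathcal I(T\cap\Lambda(s),s^\circ)$.
- **mat**: $\mathcal I(T,\omega)\subseteq\mathcal I(T',\omega)$.
- **manss**: $\mathcal I(T,s)\subseteq\mathcal I(T',s)$, unless $s$ is a summary pointer.
- **ss**: if $T\subseteq\Pi(s)$ and $\mathcal I(T,s)\ne\emptyset$, then $\bigwedge\mathcal I(T,s)\notin\{\mathbf 0,\mathbf 1\}$. ♠

Substituting the three rows of Definition 3 into **pr** gives the three cases of its original definition.

**Definition 5 ((Graphic) The constraints in (★)).**

- **tr**: $\Theta(s',s)\cap\Pi(s')\cap\Pi(s)\neq\emptyset$ for every edge $(s',s)$.
- **nsa**: no loop $(s,s)$ is an attack.
- **nnp**: $t\in\Pi(a)$ for every pointer $t.a$, and $t$ types some statement for every summary pointer $t.\mathcal C$.
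- **kos**: $\Pi(t.a)\subseteq\Pi(a)$ for every pointer $t.a$. ♠

In the two examples below, $t$ and $u$ are distinct themes.

**Example 1 (The four constraints are not sufficient).** Take ordinary statements $a,b$ with $\Pi(a)=\{t\}$ and $\Pi(b)=\{t,u\}$. Add one attack $(a,b)$ with themes $\{t,u\}$. The theme $t$ witnesses **tr**, and there are no loops or pointers, so all four constraints hold.

In a **Core** model, **pr** and **vi** would give $\mathcal I(\{u\},a)\subseteq\mathcal I(\emptyset,a)=\emptyset$. This contradicts **aass** for $T=\{u\}$. ♣

**Example 2 (None of tr, nnp and kos is necessary).** Take an ordinary statement $a$ and pointers $p=t.a$ and $q=u.a$, with $\Pi(a)=\Pi(q)=\{t\}$ and $\Pi(p)=\{u\}$. Let $p$ and $q$ each attack $a$, with theme set $\{t\}$. Then **tr** fails at $(p,a)$, **kos** fails at $p$, and **nnp** fails at $q$.

Nevertheless there is a **Core** model. Put $\mathcal I(T,\omega)=D=\mathfrak p(\{0,1,2\})$. For $t\in T$, put
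$$\mathcal I(T,a)=\{\{1\},\{1,2\}\},\qquad \mathcal I(T,p)=\mathcal I(T,q)=\{\{1,2\}\}.$$
For $t\notin T$, let these three sets be empty. ♣

What matters is the set of themes for which a statement has any aspects at all.

**Definition 6 (Footprint).** The *footprint* of a model is the map $s\mapsto\{t : \mathcal I(\{t\},s)\neq\emptyset\}$. ♠

**Lemma 1 (Realisation on one chain).** *Let $(G,\Pi)$ have $n$ statements, and let $\rho$ assign a set of themes to each. Some **Core** model has footprint $\rho$ iff **nsa** and both of the following hold.*

- **(R1)** $\rho(s)\subseteq\Lambda(s)\cap\rho(s^\circ)$ *for every statement $s$.*
- **(R2)** $\Theta(s',s)\subseteq\rho(s')\cap\rho(s)$ *for every edge $(s',s)$.*

*In that case the model can be chosen with $D=\mathfrak p(\{0,\dots,n\})$.*

The largest map satisfying (R1) is the scope, which leads to the right graphic constraint.

**Definition 7 ((Graphic) Scope constraint).** $(G,\Pi)$ satisfies **sc** iff $\Theta(s',s)\subseteq\sigma(s')\cap\sigma(s)$ for every edge $(s',s)$. ♠

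**Theorem 1 (Core satisfaction, corrected).** *A typed argumentation graph with $n$ statements has a **Core** model iff it satisfies **nsa** and **sc**. It then has one whose algebra is finite with $n+1$ atoms.*

**Proof.** Let $\rho$ be the footprint of a **Core** model. Lemma 1 gives **nsa**, and two uses of (R1) give $\rho(s)\subseteq\Lambda(s)\cap\Lambda(s^\circ)=\sigma(s)$. Hence (R2) gives **sc**.

Conversely, $\rho=\sigma$ satisfies (R1) because $\sigma(s^\circ)=\Lambda(s^\circ)$, and for this choice (R2) is **sc**. Apply Lemma 1. □

**Remark 1 (The size is optimal).** Take $n\ge1$ ordinary statements on one theme, and join every two by an edge that is both an attack and a support. In a **Core** model their effective aspects form a chain $\mathbf 0<y_1<\dots<y_n<\mathbf 1$. Its $n+1$ successive differences are non-zero and pairwise disjoint. So the algebra has at least $2^{n+1}$ elements. ♣

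One may prefer to keep the form of (★). Examples 1 and 2 call for one change on each side.

**Definition 8 (Full theme relevance and faithful models).** $(G,\Pi)$ satisfies **tr**⁺ iff $\Theta(s',s)\subseteq\Pi(s')\cap\Pi(s)$ for every edge. A model is *faithful* iff both of the following hold.

1. Its footprint is $\Pi$.
2. Its pointers resolve: $\mathcal I(\{t\},a)\ne\emptyset$ for each pointer $t.a$, and for each summary pointer $t.\mathcal C$ some statement $s$ has $\mathcal I(\{t\},s)\neq\emptyset$. ♠

When each edge carries just one theme, **tr**⁺ and **tr** coincide.

**Theorem 2 (Four-constraint form).** *A typed argumentation graph satisfies **tr**⁺, **nsa**, **nnp** and **kos** iff it has a faithful **Core** model.*

**Proof.** Apply Lemma 1 with $\rho=\Pi$. Then (R1) is **kos** and (R2) is **tr**⁺. For a model with footprint $\Pi$, the second condition of faithfulness is **nnp**. □

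**Remark 2 (Absent targets).** Arisaka et al. define the target of a pointer to lie in $G$. In some proofs, however, they use an absent target and apply **pr** and **vi** to it. To cover that reading, add each absent target $a$ as an isolated statement with $\Pi(a)=\emptyset$. The proof of Lemma 1 never uses $\Pi(s)\ne\emptyset$. ♣

## 5. More Constraints

Arisaka et al. add seven optional semantic constraints to **Core**. We recall them for use in Section 6, and assume **Core** in stating them.

**Definition 9 (Common region constraints).** The constraints **esr**, **ensr** and **eos** concern summary pointers, pointers $t.a$, and ordinary statements, respectively. Each requires, for every statement $s$ of its kind and all $T_1,T_2$, that $\mathcal I(T_1,s)$ and $\mathcal I(T_2,s)$ have the same intersection with $\mathcal I(T_1,\omega)\cap\mathcal I(T_2,\omega)$. ♠

**Definition 10 (Edge constraints).** For each edge $(s',s)$ and each $\emptyset\neq T\subseteq\Theta(s',s)$, let $x'$ and $x$ be the effective aspects of $s'$ and $s$.

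- **das**: $x'$ and $x$ are incomparable for an attack, and equal for a support.
- **nwci**: for an attack, $x'$ is not strictly above $\neg x$, and is comparable with $x$ or with $\neg x$. ♠

**Definition 11 (Freshness constraints).** For a theme $t$ and $r\in\{\textit{attack},\textit{support}\}$, let $H_{t,r}$ consist of the statements typed with $t$ and the edges between them typed with both $t$ and $r$. In $H_{t,r}$:

- the *width set* of $s$ consists of $s$ and its in-neighbours;
- a *depth set* of $s$ is a maximal set among the vertex sets of walks ending at $s$.

A *minimal representation* of a non-empty $X\subseteq D$ is a minimal non-empty subset of $X$ with the same meet. Distinct statements $s,s'$ are *redundant for $t$* iff $\mathcal I(\{t\},s)$ and $\mathcal I(\{t\},s')$ have a common minimal representation.

The constraint **faW** forbids such a pair within a width set of any $H_{t,r}$. The constraint **faD** forbids it within a depth set. ♠

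## 6. Computational Complexity

In this section $\mathbf{Themes}$ is finite and is listed in the input together with the typed graph. Arisaka et al. deduce from (★) that model existence is tractable, in their Theorem 28. That conclusion survives with a different test.

**Corollary 1 (Model existence).** *Whether a typed argumentation graph has a **Core** model is decidable in polynomial time.*

**Proof.** Check **nsa** and **sc** edge by edge, and apply Theorem 1. □

To check a *given* model, we use their representation:

- $D$ is the free Boolean algebra on a finite list of variables, so aspects are propositional formulas up to equivalence.
- Each $\mathcal I(T,s)$ is a list of formulas.
- Each $\mathcal I(T,\omega)$ is a list of formulas, or a set $W$ of variables standing for the subalgebra $\langle W\rangle$ that it generates.

They require $\mathcal I$ to be computable in polynomial time. We make this precise by taking $\mathcal I$ to be given as a Boolean circuit.

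We use one standard result. Deciding the truth of $\forall\bar x\,\exists\bar y\,F$, for a propositional formula $F$, is complete for $\mathsf\Pi_2=\text{co-NP(NP)}$ under polynomial-time many-one reductions (Stockmeyer, 1976; Wrathall, 1976).

**Theorem 3 (Model checking).** *Let $\alpha$ consist of **Core** and any selection of the seven constraints in Section 5. Deciding whether a model, represented as above, satisfies every member of $\alpha$ is $\mathsf\Pi_2$-complete.*

Selecting none of the seven, or all but **faW** and **faD**, gives their Theorem 27. Selecting all seven closes the gap between $\mathsf\Pi_2$ and $\mathsf\Pi_3$ in their Theorem 32.

## 7. Conclusions

The existence of a **Core** model can be read off the typed graph, though not by the criterion (★).

- The only obstructions are a self-attack and an edge theme outside the scope of an endpoint. When both are absent, one chain gives a model (Theorem 1).
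- With **tr** replaced by **tr**⁺, the four graphic constraints characterise the existence of a faithful **Core** model (Theorem 2).
- For circuit-represented models, the optional constraints leave the complexity of checking **Core** unchanged (Theorem 3).

### 7.1 Future research directions

The chain construction cannot satisfy **das** on a graph with an attack, since **das** demands incomparable aspects. An exact graphic criterion for **Core** together with the optional constraints is a natural next question.

## Appendix: proofs

**Proof of Lemma 1.**

*Only if.* Let $\rho$ be the footprint of a **Core** model, and let $t\in\rho(s)$. By **pr**,
$$\emptyset\neq\mathcal I(\{t\},s)\subseteq\mathcal I(\{t\}\cap\Lambda(s),s^\circ).$$
By **vi** this forces $t\in\Lambda(s)$, and the display then says that $t\in\rho(s^\circ)$. This is (R1). Applying **aass** to singletons $T$ gives (R2). Every edge has a theme, so by **aass** a self-attack would make an effective aspect differ from itself. This gives **nsa**.

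*If.* List the statements as $s_1,\dots,s_n$, ordinary statements first. Put $D=\mathfrak p(\{0,\dots,n\})$ and $x_k=\{1,\dots,k\}$, so that
$$\mathbf 0<x_1<\dots<x_n<\mathbf 1.$$
Define
$$
\mathcal I(T,\omega)=D,\qquad
\mathcal I(T,s_k)=
\begin{cases}
\{x_k,\dots,x_n\}&\text{if }T\cap\rho(s_k)\ne\emptyset,\\
\emptyset&\text{otherwise.}
\end{cases}
$$
The footprint is $\rho$, and the effective aspect of $s_k$ is $x_k$ whenever it exists. We check the eight constraints.

- **i**, **bat** and **mat** hold because $\mathcal I(T,\omega)$ is always $D$.
- **vi** and **manss** hold because the condition $T\cap\rho(s_k)\neq\emptyset$ fails for $T=\emptyset$ and persists when $T$ grows.
- **ss** holds because $\mathbf 0<x_k<\mathbf 1$.
- For **aass**, let $\emptyset\neq T\subseteq\Theta(s_j,s_k)$. By (R2), $T$ meets both $\rho(s_j)$ and $\rho(s_k)$. The effective aspects are therefore $x_j$ and $x_k$, which are comparable. For an attack, **nsa** gives $j\neq k$, so they differ.
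- For **pr**, we may assume that some $t$ lies in $T\cap\rho(s_k)$, as otherwise $\mathcal I(T,s_k)$ is empty. Write $s_k^\circ=s_j$. Since ordinary statements come first, $j\le k$. By (R1), $t\in T\cap\Lambda(s_k)\cap\rho(s_j)$. Hence
$$\mathcal I(T,s_k)=\{x_k,\dots,x_n\}\subseteq\{x_j,\dots,x_n\}=\mathcal I(T\cap\Lambda(s_k),s_k^\circ).\qquad\square$$

**Proof of Theorem 3.**

*Inclusion.* With a SAT oracle, each of the following takes polynomial time.

1. **Comparing aspects under $\le$ or $=$.** This includes meets of lists, which are conjunctions.
2. **Testing membership in a value of $\mathcal I$.** For a list, use item 1. A formula $\varphi$ lies in $\langle W\rangle$ iff $\varphi[w:=\mathbf 0]=\varphi[w:=\mathbf 1]$ for every variable $w\notin W$. We can therefore also intersect a list with any value.
3. **Testing inclusion between values.** If the left side is a list, use item 2. We have $\langle W\rangle\subseteq\langle W'\rangle$ iff $W\subseteq W'$. A list includes $\langle W\rangle$ iff it has exactly $2^{2^{|W|}}$ inequivalent entries in $\langle W\rangle$, which is tested by taking logarithms of the count.
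4. **Testing whether a non-empty list is a subalgebra.** Check closure under $\neg$ and $\wedge$. Completeness is automatic since $D$ is finite.

Every instance of a constraint other than **faW** and **faD** is specified by at most two theme sets and at most one statement or edge. It is decided by these tests. A violation can thus be guessed and verified in NP(NP).

For **faW** and **faD**, guess $t$, $r$ and two distinct statements $s,s'$ of $H_{t,r}$. Whether they share a width set is checked directly. They share a depth set iff one is reachable from the other. Indeed, a common depth set comes from a walk through both. Conversely, the vertex set of a walk from one to the other lies in a depth set of its last vertex.

It remains to test redundancy. Put $X=\mathcal I(\{t\},s)$, $Y=\mathcal I(\{t\},s')$ and $Z=X\cap Y$. We claim that
$$s,s'\text{ are redundant for }t\iff Z\neq\emptyset\ \text{ and }\ \bigwedge X=\bigwedge Z=\bigwedge Y.$$
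A common minimal representation $M$ satisfies $M\subseteq Z\subseteq X$, so $\bigwedge X\le\bigwedge Z\le\bigwedge M=\bigwedge X$. The same holds for $Y$. Conversely, if the right side holds, any minimal representation of the finite set $Z$ is one of both $X$ and $Y$.

The right side is decided by items 1 and 2. So violation of $\alpha$ is in NP(NP), and satisfaction is in $\mathsf\Pi_2$.

*Hardness.* Take $\Phi=\forall x_1\dots x_k\,\exists\bar y\,F$ with $k\geq1$. Let $\mathbf{Themes}=\{t_1,\dots,t_{2k}\}$, and let $D$ be free on $\bar y$ and a new variable $z$.

For $|T|=k$, obtain $F_T$ from $F$ by setting $x_i$ to $\mathbf 1$ if $t_i\in T$, and to $\mathbf 0$ otherwise. Every assignment to $x_1,\dots,x_k$ arises in this way, because $t_{k+1},\dots,t_{2k}$ can pad $T$ to size $k$. Thus $\Phi$ is true iff every $F_T$ is satisfiable.

Let the graph have no edges and one statement $s=t_1.\mathcal C$, typed with all themes. Then **pr** is an identity. The constraints **aass**, **manss**, **ensr**, **eos**, **das**, **nwci**, **faW** and **faD** are vacuous.

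*Case 1: **esr** is not in $\alpha$.* Put $\mathcal I(T,\omega)=D$. Put $\mathcal I(T,s)=\{z\wedge F_T\}$ if $|T|=k$, and $\mathcal I(T,s)=\emptyset$ otherwise. Then **i**, **vi**, **bat** and **mat** hold. Since $z\wedge F_T$ is never $\mathbf 1$, **ss** holds iff every $F_T$ is satisfiable.

*Case 2: **esr** is in $\alpha$.* Put $\psi_T=z\wedge\neg F_T$ and define $\mathcal I$ as follows.

| Size of $T$ | $\mathcal I(T,\omega)$ | $\mathcal I(T,s)$ |
|---|---|---|
| less than $k$ | $\emptyset$ | $\emptyset$ |
| equal to $k$ | $\{\mathbf 0,\mathbf 1,\psi_T,\neg\psi_T\}$ | $\emptyset$ |
| greater than $k$ | $D$ | $\{z\}$ |

Each row satisfies **i**, **bat** and **ss**, and the first row gives **vi**. For **mat**, note that $T\subsetneq T'$ implies $|T|<k$ or $|T'|>k$. So **Core** holds.

The constraint **esr** can fail only by comparing a set in the last row with one in the middle row. It therefore holds iff $z\notin\{\mathbf 0,\mathbf 1,\psi_T,\neg\psi_T\}$ for every $T$ of size $k$. We have $\neg\psi_T\ge\neg z$, so $\neg\psi_T\neq z$. Also, $\psi_T=z$ iff $F_T$ is unsatisfiable. Hence **esr** holds iff every $F_T$ is satisfiable.

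In both cases a circuit for $\mathcal I$ can be built from $\Phi$ in polynomial time, and the model satisfies $\alpha$ iff $\Phi$ is true. □
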